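# On the entropic characterization of continuous time Metropolis algorithms: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diaconis and Miclo characterized a continuous time Metropolis algorithm as the $\pi$-reversible Markov process whose trajectories are closest, in relative entropy, to those of a given exploratory process. Their proof goes through Girsanov formulas, established separately for jump processes and for diffusions. We replace these formulas by one differentiation along two semigroups, followed by Fatou's lemma. No stochastic calculus, trajectorial density or study of absolute continuity is needed. The argument covers finite state spaces with a positive target $\pi$, and smooth elliptic diffusions on compact manifolds with a smooth positive target density. It also covers such diffusions with an added smooth positive jump kernel, a case that was only sketched in the original paper.

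*2020 Mathematics Subject Classification.* 60J22, 60J25, 60J27, 94A17, 58J65.

*Key words and phrases.* Metropolis algorithms, relative entropy minimization, Markov semigroups, reversibility, finite jump processes, diffusions on compact manifolds.

## 1. Introduction

The algorithm of Metropolis et al. (1953) modifies an exploratory Markov chain so as to make a prescribed law $\pi$ reversible. Billera and Diaconis (2001) identified this modification as an $\mathbb L^1$ projection. In continuous time, Diaconis and Miclo (2009) projected with respect to the relative entropy of trajectories instead, which makes sense for diffusions too. The purpose of this note is to give a simpler proof of their characterization.

We first recall it for a finite set $S$ endowed with a positive probability $\pi$. Let $\mathcal L$ be the set of Markov generators on $S$. Let $\mathcal L(\pi)$ consist of those $M\in\mathcal L$ satisfying $\pi(x)M(x,y)=\pi(y)M(y,x)$ for all $x,y$. Fix $L\in\mathcal L$; it need not be irreducible, and any of its rates may vanish. Write $\mathbb P^L_{\mu,T}$ for the law on $[0,T]$ of the càdlàg process with generator $L$ and initial law $\mu$. The quantity to be minimized is

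$$H_T(M,L):=\mathrm{Ent}\big(\mathbb P^M_{\pi,T}\,\big|\,\mathbb P^L_{\pi,T}\big),$$

where $\mathrm{Ent}(\alpha|\beta):=\int\ln(d\alpha/d\beta)\,d\alpha$ if $\alpha\ll\beta$, and $\mathrm{Ent}(\alpha|\beta):=+\infty$ otherwise. For $m,l\ge0$, put

$$\eta(m,l):=\sup_{v\in\mathbb R}\{mv-l(e^v-1)\}=m\ln\frac ml-m+l,\tag{1.1}$$

so that $\eta(0,l)=l$, and $\eta(m,0)=+\infty$ for $m>0$. This function is nonnegative and homogeneous of degree one, and it vanishes only when $m=l$. Consider the discrepancy

$$\widetilde d(M,L):=\sum_{x\ne y}\pi(x)\,\eta\big(M(x,y),L(x,y)\big).$$

The next two statements are Proposition 1.3 and Theorem 1.4 of Diaconis and Miclo (2009).

**Proposition 1.1.** *If $\pi$ is invariant for $M\in\mathcal L$, then $H_T(M,L)=T\,\widetilde d(M,L)\in[0,+\infty]$ for every $T>0$.*

**Theorem 1.2.** *The generator $G$ with rates*

$$\forall\ x\ne y,\qquad G(x,y):=\sqrt{\frac{\pi(y)}{\pi(x)}\,L(x,y)L(y,x)}$$

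*is the unique minimizer of $\widetilde d(\cdot,L)$ on $\mathcal L(\pi)$. For every $T>0$, it is also the unique minimizer of $H_T(\cdot,L)$ on $\mathcal L(\pi)$.*

For smooth elliptic diffusions on a compact manifold, the minimizer is the Langevin operator. The precise statement is postponed to Section 4.

The difficulty lies in computing $H_T$. In the original paper this takes two appendices. The first builds exponential martingales for jump processes. The second uses the law of the iterated logarithm, Nash's embedding theorem and Itô's formula. There are shorter accounts of Girsanov's formula (see Kipnis and Landim, 1999, for jump processes, and Léonard, 2012, for an entropic approach). This route still has three steps for each class of processes: decide absolute continuity, find the density, and compensate its logarithm.

We avoid all three. In each of our settings, when $\pi$ is invariant for $M$, we show directly that

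$$H_T(M,L)=T\,\pi[F],\qquad\text{where}\qquad F(x):=\sup_{f}\big(Mf-e^{-f}Le^{f}\big)(x).\tag{1.2}$$

The supremum, taken over smooth functions, is elementary to compute, and it produces the infinite values by itself. Besides three general properties of relative entropy, the proof uses only Kolmogorov's equations.

The ingredients have a history. Lemma 2.1 is a pointwise, two-generator analogue of the comparison by Donsker and Varadhan (1975) between the rate function of a Markov process and those of its discrete skeletons. The operator $f\mapsto e^{-f}Le^f$, its nonlinear semigroup and its Legendre transform are standard in large deviations (Feng and Kurtz, 2006). The closest work we know is Kraaij (2018), who uses them, together with Girsanov transforms, for trajectories of empirical distributions. His Remark 2.10 describes a time discretization heuristic similar to our argument. Analytic entropy bounds between transition probabilities of diffusions were given by Bogachev, Röckner and Shaposhnikov (2016). Finally, we claim no novelty for the algebraic step (3.2). It is a Pythagorean identity of the kind found by Wolfer and Watanabe (2021) in discrete time, and a limiting case of those of Choi and Wolfer (2023). Our contribution is the short proof of (1.2) and its use for all the settings at once. The separate results of Diaconis and Miclo on $\varphi$-relative entropies are not treated.

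The note is organized as follows. Section 2 proves (1.2). Section 3 deduces the finite case, and ends with an independent argument by time reversal which also allows non-Markovian competitors. Section 4 deals with manifolds. An appendix recalls why Kolmogorov's equations have smooth solutions there.

## 2. The entropy of trajectories

Here $S$ is either a finite set or a compact manifold, and $\mathcal C^\infty$ is the space of smooth functions on $S$ (all functions if $S$ is finite). The generators $L$ and $M$ are as in the introduction or as in Section 4, and $(P_t)$ and $(Q_t)$ are their respective Markov semigroups. We use the following property of $(P_t,L)$, and the same for $(Q_t,M)$.

**(K)** For $f\in\mathcal C^\infty$, the mapping $(t,x)\mapsto P_tf(x)$ is smooth on $\mathbb R_+\times S$, and $\partial_tP_tf=LP_tf=P_tLf$.

This is clear for finite $S$, where $P_t=e^{tL}$. For manifolds, see the appendix.

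We also use three classical facts, all valid in $[0,+\infty]$ without any absolute continuity assumption.

**(E1)** For probabilities $\alpha,\beta$ on $S$, we have $\mathrm{Ent}(\alpha|\beta)=\sup_{f\in\mathcal C^\infty}\{\alpha[f]-\ln\beta[e^f]\}$. See Dembo and Zeitouni (1998, Lemma 6.2.13), and note that $\mathcal C^\infty$ is uniformly dense in the continuous functions.

**(E2)** For probabilities $\alpha,\beta$ and Markov kernels $K,K'$ on Polish spaces,

$$\mathrm{Ent}(\alpha\otimes K|\beta\otimes K')=\mathrm{Ent}(\alpha|\beta)+\int\mathrm{Ent}\big(K(x,\cdot)|K'(x,\cdot)\big)\,\alpha(dx).$$

See Dembo and Zeitouni (1998, Theorem D.13).

**(E3)** If an increasing sequence of $\sigma$-fields generates the whole $\sigma$-field, then the relative entropies of the restrictions of $\alpha$ and $\beta$ converge to $\mathrm{Ent}(\alpha|\beta)$. See van Erven and Harremoës (2014, Theorem 21).

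Let $F$ be as in (1.2), with $f$ ranging over $\mathcal C^\infty$, and set

$$h_t(x):=\mathrm{Ent}\big(Q_t(x,\cdot)\,\big|\,P_t(x,\cdot)\big).$$

Both $F$ and $h_t$ are nonnegative. They are measurable, being suprema of continuous functions.

**Lemma 2.1.** *For all $x\in S$ and $t>0$,*

$$h_t(x)\le\int_0^tQ_sF(x)\,ds\qquad\text{and}\qquad\liminf_{\epsilon\to0_+}\frac{h_\epsilon(x)}{\epsilon}\ge F(x).$$

**Proof:** By (E1), $h_t(x)$ is the supremum over $f\in\mathcal C^\infty$ of

$$\psi_f(t):=Q_tf(x)-\ln P_t[e^f](x).$$

We have $\psi_f(0)=0$ and $\psi_f'(0)=(Mf-e^{-f}Le^f)(x)$, which gives the second inequality.

For the first, let $u_s:=\ln P_{t-s}[e^f]$ for $s\in[0,t]$. By (K), this function is smooth and $\partial_su_s=-e^{-u_s}Le^{u_s}$. Therefore

$$\psi_f(t)=\int_0^t\partial_s(Q_su_s)(x)\,ds=\int_0^tQ_s\big[Mu_s-e^{-u_s}Le^{u_s}\big](x)\,ds\le\int_0^tQ_sF(x)\,ds.\qquad\square$$

**Proposition 2.2.** *If $\pi$ is invariant for $M$, then $H_T(M,L)=T\,\pi[F]$ for every $T>0$.*

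**Proof:** Let $\epsilon:=2^{-n}T$, and observe both processes at times $0,\epsilon,\dots,2^n\epsilon$. We obtain two Markov chains started from $\pi$, with kernels $Q_\epsilon$ and $P_\epsilon$, and the first is stationary. By (E2), their relative entropy is

$$2^n\pi[h_\epsilon]=T\,\pi[h_\epsilon/\epsilon].$$

The trajectories are right continuous, so the dyadic times generate the whole $\sigma$-field. By (E3), the above quantity thus converges to $H_T(M,L)$ as $n\to\infty$.

The first inequality of Lemma 2.1 and the invariance of $\pi$ give $\pi[h_\epsilon/\epsilon]\le\pi[F]$. The second inequality and Fatou's lemma give $\liminf_n\pi[h_\epsilon/\epsilon]\ge\pi[F]$. $\square$

## 3. Minimization on a finite state space

**Proof of Proposition 1.1:** Fix $x\in S$ and write $v_y:=f(y)-f(x)$. Then

$$\big(Mf-e^{-f}Le^f\big)(x)=\sum_{y\ne x}\big\{M(x,y)v_y-L(x,y)(e^{v_y}-1)\big\}.$$

The $v_y$ can be chosen independently, so (1.1) gives $F(x)=\sum_{y\neq x}\eta(M(x,y),L(x,y))$. Hence $\pi[F]=\widetilde d(M,L)$, and Proposition 2.2 applies. $\square$

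**Proof of Theorem 1.2:** For all $m,l,l'\ge0$, zero values included, the definition of $\eta$ gives

$$\eta(m,l)+\eta(m,l')=2\,\eta\big(m,\sqrt{ll'}\big)+\big(\sqrt l-\sqrt{l'}\big)^2.\tag{3.1}$$

Let $M\in\mathcal L(\pi)$. Take $m=\pi(x)M(x,y)=\pi(y)M(y,x)$, $l=\pi(x)L(x,y)$ and $l'=\pi(y)L(y,x)$. Then $\sqrt{ll'}=\pi(x)G(x,y)$, which is symmetric in $(x,y)$, so $G\in\mathcal L(\pi)$. Summing (3.1) over $x\ne y$ and halving yields

$$\widetilde d(M,L)=\widetilde d(M,G)+c,\qquad c:=\frac12\sum_{x\ne y}\Big(\sqrt{\pi(x)L(x,y)}-\sqrt{\pi(y)L(y,x)}\Big)^2.\tag{3.2}$$

The term $\widetilde d(M,G)$ is nonnegative and vanishes exactly when $M=G$. Since reversibility implies invariance, Proposition 1.1 transfers the conclusion to $H_T$. $\square$

**Remark 3.1.** The same proof handles any initial law $\mu$ on the finite set $S$. With $\mu_t:=\mu Q_t$, the sampled chains have relative entropy $\int_0^T\mu_{\epsilon\lfloor t/\epsilon\rfloor}[h_\epsilon/\epsilon]\,dt$. Since $t\mapsto\mu_t(x)$ is continuous, Lemma 2.1 and Fatou's lemma in $(t,x)$ give

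$$\mathrm{Ent}\big(\mathbb P^M_{\mu,T}\,\big|\,\mathbb P^L_{\mu,T}\big)=\int_0^T\mu_t[F]\,dt.$$

If $\mu_t\to\pi$, this quantity divided by $T$ tends to $\widetilde d(M,L)$ as $T\to\infty$. This remains true when $F$ takes an infinite value, because $\mu_t$ is positive for large $t$. We thus recover Lemma 2.1 and formula (1.2) of Diaconis and Miclo (2009).

The rest of this section is not used elsewhere. It shows that, for finite $S$, the minimizer of $H_T$ can be found without computing $H_T$ at all. The argument borrows from statistical mechanics the separation of path weights into time-symmetric and time-antisymmetric factors (see Maes, Netočný and Wynants, 2008). Denote by $\omega^*$ the càdlàg time reversal of a path $\omega$ on $[0,T]$.

**Proposition 3.2.** *Let $S$ be finite. Let $R$ be a law on càdlàg paths, Markovian or not, which is invariant under $\omega\mapsto\omega^*$ and has all its one-time marginals equal to $\pi$. Then*

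$$\mathrm{Ent}\big(R\,\big|\,\mathbb P^L_{\pi,T}\big)=\mathrm{Ent}\big(R\,\big|\,\mathbb P^G_{\pi,T}\big)+Tc.$$

**Proof:** Describe a path by its successive states $x_0,\dots,x_n$ and its jump times. Let $\Lambda$ be counting measure in the former and Lebesgue measure in the latter; it is preserved by reversal. Multiplying holding time densities and jump probabilities, we see that $\mathbb P^L_{\pi,T}$ has $\Lambda$-density

$$p_L(\omega)=\pi(x_0)\prod_{k=1}^nL(x_{k-1},x_k)\,\exp\Big(\int_0^TL(\omega_t,\omega_t)\,dt\Big).$$

In the corresponding product for $G$ the ratios of $\pi$ telescope. Hence, with $V(x):=G(x,x)-L(x,x)$,

$$\sqrt{p_L(\omega)p_L(\omega^*)}=p_G(\omega)\exp\Big(-\int_0^TV(\omega_t)\,dt\Big).$$

If $R\not\ll\Lambda$, both entropies are infinite. Otherwise the density $r$ of $R$ satisfies $r(\omega^*)=r(\omega)$ almost everywhere. So $\ln(r(\omega)/p_L(\omega))$ and $\ln(r(\omega)/p_L(\omega^*))$ have the same $R$-expectation, which lies in $[0,+\infty]$. Averaging the two gives $\mathrm{Ent}(R|\mathbb P^G_{\pi,T})+T\pi[V]$. Finally, $\pi[V]=\sum_{x\ne y}\pi(x)(L-G)(x,y)=c$. $\square$

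For $M\in\mathcal L(\pi)$, detailed balance gives $p_M(\omega^*)=p_M(\omega)$, so that $H_T(M,L)=H_T(M,G)+Tc$. Moreover, $H_T(M,G)=0$ forces $e^{tM}=e^{tG}$ on $[0,T]$, that is, $M=G$.

## 4. The case of a compact manifold

Now let $S$ be a smooth compact manifold without boundary, of positive dimension, and let $\pi$ have a smooth positive density. We write $\mathcal L$ for the set of operators given in charts by

$$L=\frac12\sum_{i,j}a_{ij}\,\partial_{ij}+\sum_ib_i\,\partial_i,$$

where the coefficients are smooth and $a$ is symmetric positive definite. The subset $\mathcal L(\pi)$ consists of those $M$ such that $\pi[fMg]=\pi[gMf]$ for all $f,g\in\mathcal C^\infty$. For such an $M$, the law $\pi$ is invariant: taking $g=1$ gives $\partial_t\pi[Q_tf]=\pi[MQ_tf]=0$.

Fix $L\in\mathcal L$. The symbols $\triangle$, $\nabla$, $\mathrm{div}$, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ refer to the Riemannian metric $a^{-1}$, and $\pi$ also denotes the density with respect to the Riemannian volume. Let $M\in\mathcal L$ have coefficients $\widetilde a,\widetilde b$. If $\widetilde a=a$ everywhere, then $M-L$ is a vector field $Z$, and we set $d(M,L):=\pi[|Z|^2]$. Otherwise we set $d(M,L):=+\infty$.

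**Proposition 4.1.** *If $\pi$ is invariant for $M\in\mathcal L$, then $H_T(M,L)=\frac T2\,d(M,L)$ for every $T>0$.*

**Proof:** In a chart,

$$Mf-e^{-f}Le^f=\frac12\sum_{i,j}(\widetilde a-a)_{ij}\,\partial_{ij}f+\sum_i(\widetilde b-b)_i\,\partial_if-\frac12|\nabla f|^2.$$

At a given point, the gradient and the symmetric matrix $(\partial_{ij}f)$ can be prescribed freely. Thus $F=+\infty$ on the open set $\{\widetilde a\ne a\}$, which has positive $\pi$-measure unless it is empty. If it is empty, then

$$F(x)=\sup_{p\in \mathrm T_xS}\Big\{\langle Z(x),p\rangle-\frac12|p|^2\Big\}=\frac12|Z(x)|^2.$$

In both cases $\pi[F]=d(M,L)/2$, and Proposition 2.2 applies. $\square$

**Theorem 4.2.** *For every $T>0$, the Langevin operator $G:=\frac12\big(\triangle+\langle\nabla\ln\pi,\nabla\,\cdot\,\rangle\big)$ is the only element of $\mathcal L(\pi)$ at which $H_T(\cdot,L)$ is finite. In particular, it is the unique minimizer on $\mathcal L(\pi)$ of $H_T(\cdot,L)$ and of $d(\cdot,L)$.*

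**Proof:** Since $Gf=\mathrm{div}(\pi\nabla f)/(2\pi)$, integration by parts shows that $G\in\mathcal L(\pi)$. It has the same second order part as $L$, so $d(G,L)<+\infty$.

Conversely, let $M\in\mathcal L(\pi)$ satisfy $d(M,L)<+\infty$. Then $W:=M-G$ is a vector field which is symmetric in $\mathbb L^2(\pi)$. For all $f,g\in\mathcal C^\infty$,

$$0=\pi[fg\,W1]=\pi[W(fg)]=\pi[fWg]+\pi[gWf]=2\pi[fWg].$$

Hence $W=0$, and Proposition 4.1 concludes the proof. $\square$

We finish with the situation sketched in Remark 4.2 of Diaconis and Miclo (2009). For a smooth positive function $q$ on $S^2$, let

$$J_qf(x):=\int\big(f(y)-f(x)\big)\,q(x,y)\,\pi(dy).$$

Using $\pi$ rather than the Riemannian volume as reference measure only changes $q$ by a smooth positive factor.

**Theorem 4.3.** *Let $T>0$, $L\in\mathcal L$, and let $q$ be smooth and positive. Consider the $\pi$-reversible generators $M+J_{\widetilde q}$, with $M\in\mathcal L$ and $\widetilde q$ smooth and positive. Among them, the unique minimizer of $H_T(\cdot,L+J_q)$ is $G+J_{\bar q}$, where $G$ is the Langevin operator and $\bar q(x,y):=\sqrt{q(x,y)q(y,x)}$.*

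**Proof:** Fix $x\in S$. In (1.2) we may assume that $f(x)=0$. The expression to be maximized is then $A(f)+B(f)$, where

$$A(f):=\big(Mf-e^{-f}Le^f\big)(x),\qquad B(f):=\int\big\{\widetilde q(x,y)f(y)-q(x,y)(e^{f(y)}-1)\big\}\,\pi(dy).$$

By (1.1), we have $B(f)\le B^*:=\int\eta(\widetilde q(x,y),q(x,y))\,\pi(dy)$. Choose smooth cutoffs $0\le\chi_k\le1$, equal to $1$ near $x$, whose supports shrink to $\{x\}$. Put

$$f_k:=\chi_kf+(1-\chi_k)\ln\frac{\widetilde q(x,\cdot)}{q(x,\cdot)}.$$

Then $A(f_k)=A(f)$, and $B(f_k)\to B^*$ by dominated convergence. So $F(x)=\sup A+B^*$. When $\pi$ is invariant for $M+J_{\widetilde q}$, Proposition 2.2 and the computation in Proposition 4.1 therefore give

$$\frac1T\,H_T(M+J_{\widetilde q},L+J_q)=\frac12\,d(M,L)+\iint\eta(\widetilde q,q)\,d\pi\,d\pi.\tag{4.1}$$

Suppose that $M+J_{\widetilde q}$ is $\pi$-reversible. Testing on pairs of functions with disjoint supports shows that $\widetilde q$ is symmetric off the diagonal, and hence everywhere by continuity. So $J_{\widetilde q}$ is reversible, and by subtraction so is $M$. Conversely, any $M\in\mathcal L(\pi)$ and any symmetric $\widetilde q$ give a reversible sum.

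The two terms of (4.1) can thus be minimized separately. By Theorem 4.2, the first is finite only for $M=G$. By (3.1), the second equals $\iint\eta(\widetilde q,\bar q)\,d\pi\,d\pi$ plus a finite constant, so it is minimal exactly for $\widetilde q=\bar q$. $\square$

## Appendix: Kolmogorov's equations on a compact manifold

We recall the standard derivation of (K) for $\mathcal A=L+J_q$, where $q$ is smooth and positive, or identically zero.

The closure of $L$ generates a Feller semigroup on the continuous functions on $S$. Adding the bounded generator $J_q$ preserves this property and leaves the domain unchanged. The associated process has càdlàg paths and is the unique solution of its martingale problem (Ethier and Kurtz, 1986, Chapters 1 and 4).

A function $f\in\mathcal C^\infty$ belongs to every domain $D(\mathcal A^k)$. So $t\mapsto P_tf$ is infinitely differentiable on $\mathbb R_+$ with values in each $D(\mathcal A^k)$, endowed with its graph norm, and its derivative is $\mathcal AP_tf=P_t\mathcal Af$.

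Next, $D(\mathcal A^k)$ is contained in the Sobolev space $W^{2k,2}$. This is clear for $k=0$. If it holds for $k$ and $u\in D(\mathcal A^{k+1})$, then $Lu=\mathcal Au-J_qu\in W^{2k,2}$, because $J_q$ preserves this space. Elliptic regularity then gives $u\in W^{2k+2,2}$.

These inclusions are continuous by the closed graph theorem, and (K) follows from the Sobolev embeddings.

## References

L. J. Billera and P. Diaconis. A geometric interpretation of the Metropolis-Hastings algorithm. *Statist. Sci.* **16**, 335–339 (2001).

V. I. Bogachev, M. Röckner and S. V. Shaposhnikov. Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations. *J. Funct. Anal.* **271**, 1262–1300 (2016).

M. C. H. Choi and G. Wolfer. Systematic approaches to generate reversiblizations of Markov chains. arXiv:2303.03650 (2023).

A. Dembo and O. Zeitouni. *Large deviations techniques and applications*, second edition. Springer, New York (1998).

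P. Diaconis and L. Miclo. On characterizations of Metropolis type algorithms in continuous time. *Alea* **6**, 199–238 (2009).

M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* **28**, 1–47 (1975).

T. van Erven and P. Harremoës. Rényi divergence and Kullback-Leibler divergence. *IEEE Trans. Inform. Theory* **60**, 3797–3820 (2014).

S. N. Ethier and T. G. Kurtz. *Markov processes: characterization and convergence*. Wiley, New York (1986).

J. Feng and T. G. Kurtz. *Large deviations for stochastic processes*. American Mathematical Society, Providence (2006).

C. Kipnis and C. Landim. *Scaling limits of interacting particle systems*. Springer, Berlin (1999).

R. C. Kraaij. Large deviations of the trajectory of empirical distributions of Feller processes on locally compact spaces. *Ann. Probab.* **46**, 775–828 (2018). arXiv:1401.2802.

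C. Léonard. Girsanov theory under a finite entropy condition. In *Séminaire de Probabilités XLIV*, Lecture Notes in Math. 2046, 429–465. Springer (2012).

C. Maes, K. Netočný and B. Wynants. On and beyond entropy production: the case of Markov jump processes. *Markov Process. Related Fields* **14**, 445–464 (2008).

N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller and E. Teller. Equation of state calculations by fast computing machines. *J. Chem. Phys.* **21**, 1087–1092 (1953).

G. Wolfer and S. Watanabe. Information geometry of reversible Markov chains. *Inf. Geom.* **4**, 393–433 (2021).
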